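\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Exponential lower bounds for the number of basic feasible solutions generated by the steepest edge rule on degenerate linear programs with bounded $\gamma/\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In this paper, we show that the nondegeneracy assumption cannot be removed from the Kitahara--Mizuno type analysis of the steepest edge rule.
Let $\gamma/\delta$ be the ratio of the largest to the smallest positive element of the basic feasible solutions (BFSs).
We construct two families of linear programs with $n$ variables and $\gamma/\delta\le2$ on which the steepest edge rule, started from a specified basis, generates $2^{\Omega(n)}$ different BFSs, while Dantzig's rule and the largest distance rule generate $O(n^2\log n)$.
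For the first family this holds however ties in the ratio test are broken; its feasible regions are unbounded and its coefficients have exponential length.
The second family consists of irredundantly described 0/1 polytopes with sparse $\{0,\pm1\}$ constraint matrices, and the result holds for the lexicographic and the least index ratio tests.
We also prove an upper bound for integral polytopes containing a strictly positive point. It is polynomial in $n$ and $\gamma$ when the number of zero basic variables is bounded.
\end{abstract}

\section{Introduction}
\subsection{Background}
The behavior of the simplex method on a linear programming problem (LP) depends on how the entering variable is selected.
Dantzig's rule \cite{dantzig1963} compares the reduced costs directly.
The steepest edge rule \cite{goldfarb1977,forrest1992} first divides each of them by the length of the corresponding direction, and this rule and its approximations are standard in modern solvers.
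Pan's largest distance rule \cite{pan2008} is a cheaper alternative, which divides by the norm of the original column.

Although the steepest edge rule is exponential in the worst case \cite{goldfarb1979,black2024}, all three rules have guarantees in terms of the ratio $\gamma/\delta$ of the largest to the smallest positive element of the basic feasible solutions (BFSs).
Extending an argument of Ye \cite{ye2011}, Kitahara and Mizuno \cite{km2013} bounded the number of different BFSs generated by Dantzig's rule by a polynomial in $\gamma/\delta$ and the dimensions of the problem.
Kitahara \cite{kitahara2025} did the same for the largest distance rule, with an extra factor $1/\beta$, where $\beta$ is the ratio of the smallest to the largest column norm.
These two results allow degeneracy, and so they apply to the highly degenerate LPs of combinatorial optimization, where often $\gamma=\delta=1$.

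For the steepest edge rule, Tano, Miyashiro and Kitahara \cite{tano2019} obtained a bound of the same kind, but only for nondegenerate LPs.
This difference is pointed out in \cite{kitahara2025}.
It leaves open whether the assumption is a feature of the proof, or whether the rule preferred in practice really lacks the guarantee enjoyed by the two simpler rules.

\subsection{Main contributions}
We show that the steepest edge rule lacks this guarantee.
The following results hold whichever $p$-norm, $1\le p\le\infty$, is used to measure directions.
\begin{itemize}
\item There are LPs with $n=12k+7$ variables, $\beta>2/3$ and $\gamma/\delta$ arbitrarily close to $1$ on which the rule generates more than $2^k$ different BFSs from a specified basis, \emph{however ties in the ratio test are broken} (Theorem~\ref{thm:all}).
Thus no anti-cycling rule restores a bound that is polynomial in the dimensions, $\gamma/\delta$ and $1/\beta$.
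These LPs have unbounded feasible regions and coefficients of exponential length, both of which the bounds in \cite{km2013,kitahara2025} permit.
\item For the lexicographic and the least index ratio tests, with a specified numbering and initial basis, the failure occurs on 0/1 polytopes (Theorem~\ref{thm:01}).
Here $n=O(k)$, the constraint matrix has entries in $\{0,\pm1\}$ and at most eight nonzeros per column, no inequality is redundant, and the costs have $O(k)$ bits.
The objective value passes through every integer from $2^k$ down to $0$.
\item Suppose that the feasible region is an integral polytope containing a strictly positive point, and that each feasible basis has at most $r$ zero basic variables.
Then a bound of the Kitahara--Mizuno type does hold, with the factor $(\gamma\sqrt{r+1})^{r+1}$ (Theorem~\ref{thm:upper}).
By the second result, exponential dependence on $r$ is unavoidable.
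\end{itemize}
An LP has at most $2^n$ BFSs, so both lower bounds are optimal up to the constant in the exponent.
They count different solutions, and therefore do not come from stalling at one vertex.
The degenerate pivots have another role.
They operate what we call \emph{gates}, which keep each very profitable edge hidden behind a very long basic direction until the less profitable edges have been used.

\subsection{Notations and the structure of the paper}
The $p$-norm of a vector $v$ is written $\|v\|_p$, and we often use $\|v\|_\infty\le\|v\|_p\le\|v\|_1$.
The support of a vector is the set of indices of its nonzero elements.
Logarithms are natural.

Section 2 fixes the setting and reviews earlier results.
Section 3 first describes a counting process common to both constructions, and then proves the three theorems.
Section 4 contains concluding remarks.

\section{Preliminaries and existing research}
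\subsection{Linear programming and the simplex method}
We deal with the standard form
\begin{equation}\label{primal}
\begin{array}{ll}
\min&c^{\top}x,\\
\text{subject to}&Ax=b,\quad x\ge0,
\end{array}
\end{equation}
where $A\in\mathbb{R}^{m\times n}$.
Let $B$ be a feasible basis with BFS $x$, and let $N$ be its complement.
For $j\in N$, the \emph{basic direction} $d^j\in\mathbb{R}^n$ is determined by
\[
Ad^j=0,\qquad d^j_j=1,\qquad d^j_l=0\quad(l\in N\setminus\{j\}).
\]
The reduced cost of $x_j$ is $\bar c_j=c^\top d^j$.
A pivot chooses an entering variable $x_j$ with $\bar c_j<0$, and then a leaving variable $x_i$ that minimizes $x_i/(-d^j_i)$ among the indices with $d^j_i<0$.
The latter choice is the ratio test.
The pivot is degenerate if the minimum is zero.
Otherwise the objective value decreases, and a new BFS is generated.

\subsection{Pivoting rules}
We compare three ways of choosing the entering variable.

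\medskip
{\bf Dantzig's rule \cite{dantzig1963}}: maximize $-\bar c_j$.

\medskip
{\bf Largest distance rule \cite{pan2008}}: maximize $-\bar c_j/\|A_j\|_2$, where $A_j$ is column $j$ of $A$.

\medskip
{\bf Steepest edge rule \cite{goldfarb1977,forrest1992}}: maximize the \emph{steepness} $-c^\top d^j/\|d^j\|_p$.
The classical rule has $p=2$. Throughout the paper, $p\in[1,\infty]$ is arbitrary.
Steepness is unchanged when a direction is multiplied by a positive number.

\medskip
A \emph{leaving rule} resolves ties in the ratio test.
It may use randomness, the history of the run, or any information about the LP.
The \emph{least index rule} \cite{bland1977} takes the tied variable with the smallest index.
The \emph{lexicographic rule} \cite{dow1955} performs the ratio test as if $b$ were replaced by $b+(\eta,\eta^2,\dots,\eta^m)^\top$ for a sufficiently small $\eta>0$.
It starts from a basis whose basic variables are positive under this perturbation, and it preserves this property.

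\subsection{Parameters}
We write $\gamma$ for the largest and $\delta$ for the smallest positive number that occurs as an element of a BFS, and put
\[
\beta=\frac{\min_j\|A_j\|_2}{\max_j\|A_j\|_2}.
\]
The \emph{degree of degeneracy} $r$ is the largest number of basic variables equal to zero in a feasible basis.
An LP is nondegenerate when $r=0$.

\subsection{Assumptions}
As in \cite{km2013,kitahara2025}, we consider LPs for which
\begin{itemize}
\item[(i)] the rows of $A$ are linearly independent;
\item[(ii)] an optimal solution exists;
\item[(iii)] a feasible basis with a nonoptimal BFS is given.
\end{itemize}
Both of our families have these properties.

\subsection{Previous research}
Kitahara and Mizuno \cite{km2013} and Kitahara \cite{kitahara2025} bounded the number of different BFSs generated by Dantzig's rule and by the largest distance rule, respectively, by
\begin{equation}\label{eq:known}
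(n-m)\left\lceil\frac{m\gamma}{\delta}\log\frac{m\gamma}{\delta}\right\rceil
\quad\text{and}\quad
(n-m)\left\lceil\frac{m\gamma}{\beta\delta}\log\frac{m\gamma}{\delta}\right\rceil .
\end{equation}
For the classical steepest edge rule on a nondegenerate LP, the bound of Tano et al.\ \cite{tano2019} is
\begin{equation}\label{eq:tano}
(n-m)\left\lceil m^{3/2}\frac{\gamma^2}{\delta^2}\log\frac{m\gamma}{\delta}\right\rceil .
\end{equation}
Exponential examples for the steepest edge rule were given by Goldfarb and Sit \cite{goldfarb1979}, and for arbitrary norms by Black \cite{black2024}.
By \eqref{eq:tano}, any nondegenerate exponential example for the classical rule must have an exponentially large $\gamma/\delta$.

On a 0/1 polytope, repeatedly moving along the edge that is steepest in the $1$-norm gives a path of strongly polynomial length \cite{dks2022}.
At a degenerate vertex, however, this edge need not be a basic direction of the current basis.
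Black, De Loera, Kafer and Sanit\`a \cite{bdks2025} therefore designed a different pivoting rule which does follow that path.
Theorem~\ref{thm:01} shows that some such modification is necessary.
The recent papers \cite{ks2026,bks2026,sanita2026} also control the number of degenerate pivots, using specially designed entering rules.
We know of no earlier superpolynomial lower bound for the number of BFSs generated by the steepest edge rule when $\gamma/\delta$ is polynomially bounded.

Some ingredients of our constructions are known.
The process in Lemma~\ref{lem:counter} is a variant of Edmonds' exponential shortest path example; see \cite{cunningham1979}.
Making a few coordinates dominate the norm is the scaling idea behind \cite{goldfarb1979,black2024}.
The LP of Section~\ref{sec:all} is built in the manner of a deformed product \cite{az1999}, and its exponents halve from level to level as in \cite{abgj2018}.
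The new ingredient is the gates, which produce the effect of an extreme scaling without changing $\gamma/\delta$.

\section{Analysis of the steepest edge rule}
\subsection{Technical results}\label{sec:tech}
Fix an integer $k\ge1$.
We use an acyclic graph with a sink and $2k+1$ further vertices, which we call nodes.
Level $i$ consists of the nodes $(i,0)$ and $(i,1)$ for $0\le i<k$.
Level $k$ consists of the single node $(k,0)$, the \emph{source}.
The nodes are given \emph{positions} $0,1,\dots,2k$ in the order
\[
(k,0),\ (k-1,0),\ (k-1,1),\ \dots,\ (0,0),\ (0,1).
\]
Two arcs, labeled $0$ and $1$, leave every node.
From level $i\ge1$, arc $a$ goes to $(i-1,a)$. From level $0$, both arcs go to the sink.
At level $i$, arc $0$ has length $\ell_{i,0}=2^{k-i}$ and arc $1$ has length $\ell_{i,1}=0$.

A \emph{policy} $\alpha$ selects an arc $\alpha(\nu)\in\{0,1\}$ at each node $\nu$.
Let $L_{i,a}$ be the length of the path that leaves level $i$ by arc $a$ and then follows $\alpha$ to the sink, and put $D_i=L_{i,0}-L_{i,1}$.
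Then
\begin{equation}\label{eq:D}
D_0=2^k,\qquad D_{i+1}=2^{k-i-1}+\bigl(\alpha(i,1)-\alpha(i,0)\bigr)D_i .
\end{equation}
A node is \emph{improvable} if its unselected arc gives a strictly shorter path than its selected arc.
To \emph{switch} a node is to change its selected arc.
A switch at level $i$ does not affect $D_0,\dots,D_i$.
We call a policy \emph{balanced} if $|D_i|=2^{k-i}$ for every $i$.
Let $\alpha^0$ select arc $0$ at level $0$ and arc $1$ at all other levels.

\begin{lemma}\label{lem:counter}
Starting from $\alpha^0$, repeatedly switch the improvable node of smallest position until none is left.
Then every policy encountered is balanced, and the source is switched exactly $2^k$ times.
\end{lemma}
\begin{proof}
Call a balanced policy \emph{$i$-ready} if all nodes of level $i$ are improvable and no node of a higher level is.
We prove the following by downward induction on $i$.
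From an $i$-ready policy, the process switches only nodes of levels at least $i$ until none of them is improvable.
Meanwhile the policy stays balanced, and the source is switched $2^{k-i}$ times.

For $i=k$ this is clear. Let $i<k$.
On each level $h$ with $i\le h<k$ the two nodes select the same label, so $D_{h+1}=2^{k-h-1}$ by \eqref{eq:D}.
The node $(i,0)$ is switched first.
It now uses the better arc while $(i,1)$ uses the worse one.
Hence $D_{i+1}$ becomes $2^{k-i-1}-|D_i|=-2^{k-i-1}$, and no other $D_h$ changes.
The new policy is $(i+1)$-ready, and the induction hypothesis applies.
After that, $(i,1)$ is switched.
Again only the sign of $D_{i+1}$ changes, and the induction hypothesis applies a second time.
This proves the claim, and the lemma follows because $\alpha^0$ is $0$-ready.
\end{proof}

We now attach a gate to each node.
A \emph{configuration} is a policy together with a state, \emph{open} or \emph{closed}, for every node.
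Each node \emph{offers} at most one step, as follows.
\begin{center}
\begin{tabular}{lll}
\hline
node & step offered & effect\\
\hline
improvable, closed & opening & the node becomes open\\
improvable, open & switching & the node is switched and stays open\\
not improvable, open & closing & the node becomes closed\\
not improvable, closed & none & \\
\hline
\end{tabular}
\end{center}

The next lemma reduces both lower bounds to two local properties.

\begin{lemma}\label{lem:gates}
Consider an LP, a leaving rule, and a family of feasible bases, called regular, each of which is assigned a configuration.
Suppose that the following hold at every regular basis with a balanced policy.
\begin{itemize}
\item[{\rm(A)}] The variables with negative reduced cost are in one-to-one correspondence with the offered steps. When one of them enters, the new basis is regular and its configuration results from the corresponding step.
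\item[{\rm(B)}] The direction of any offered step is strictly steeper than that of any opening or closing step offered at a larger position.
\end{itemize}
Then, started from a regular basis with policy $\alpha^0$ and all nodes closed, the steepest edge rule carries out exactly the switches of Lemma~\ref{lem:counter}.
\end{lemma}
\begin{proof}
Let $\nu$ be the node of smallest position that offers a step.
We show by induction that the switches made so far are an initial part of those in Lemma~\ref{lem:counter}, and that no node other than $\nu$ offers a switching step.
This is true at the start.
As long as it is true, the policy is balanced, and (B) implies that the step at $\nu$ is chosen.

An opening or closing step changes only the offer of $\nu$, and so it preserves the claim.
Suppose that the step is a switching step.
The nodes before $\nu$ offer nothing, so they are closed and not improvable.
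Hence $\nu$ is the node prescribed by Lemma~\ref{lem:counter}.
After the switch, the nodes before $\nu$ are still closed, and $\nu$ is not improvable.
The nodes after $\nu$ lie on the same or lower levels, so their offers are unchanged.
Thus no switching step is offered, and the claim is preserved.

Between two switches each node makes at most one step, and by (A) the method cannot stop while a node is improvable.
Therefore all the switches take place.
\end{proof}

\subsection{A lower bound independent of the leaving rule}\label{sec:all}
In the first construction, every degenerate pivot has a unique leaving variable.
The only ties are between two variables that play symmetric roles.

\begin{theorem}\label{thm:all}
For every $k\ge1$ and $0<\varepsilon\le1/8$, there are an LP \eqref{primal} with
\[
m=6k+4,\qquad n=12k+7,\qquad \frac{\gamma}{\delta}\le\frac1{1-4\varepsilon},\qquad \beta>\frac23,
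\]
and a feasible basis, from which the steepest edge rule generates more than $2^k$ different BFSs under every leaving rule.
The LP has an optimal solution, but its feasible region is unbounded.
\end{theorem}

To define the LP, set
\[
\mu=\varepsilon\,4^{-2^k},\qquad \theta_{i,a}=\mu\,4^{\ell_{i,a}},\qquad W=10\,\mu^{-(k+1)} ,
\]
so that $\mu\le\theta_{i,a}\le\varepsilon$.
Each node $\nu$ has six nonnegative variables $g_0,g_1,h_0,h_1,u,v$, to which we add the superscript $\nu$ when necessary.
There is one further nonnegative variable $\sigma$.
We use the abbreviations
\[
F_{i,a}=\sum_{\nu\text{ on level }i}(g^\nu_a+h^\nu_a),\qquad
f_{(k,0)}=1,\qquad f_{(i-1,a)}=1+\theta_{i,a}F_{i,a}\quad(1\le i\le k).
\]
The node $\nu$ in position $t$ has the three constraints
\begin{equation}\label{eq:node}
g_0+g_1-W^{-t}u=f_\nu,\qquad h_0+h_1-W^{-t}v=f_\nu,\qquad g_0-h_0=g_1-h_1 .
\end{equation}
The last constraint is
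\[
\sigma-\sum_\nu(u^\nu+v^\nu)=1 ,
\]
which serves only to keep the columns of $u$ and $v$ from being short.
We minimize $\theta_{0,0}F_{0,0}+\theta_{0,1}F_{0,1}$.
This objective is nonnegative on the feasible region.
All column norms lie between $1$ and $\sqrt{2+2\varepsilon^2}<3/2$, so $\beta>2/3$.

\begin{lemma}\label{lem:bfs}
At every BFS, $\sigma=1$, and each node $\nu$ has a label $a$ such that $g_a=h_a=f_\nu$ and its other four variables vanish.
Consequently, $1\le\delta\le\gamma\le1/(1-4\varepsilon)$.
\end{lemma}
\begin{proof}
Let $x$ be a BFS. Feasibility gives $\sigma\ge1$ and $f_\nu\ge1$ for all $\nu$.
Fix a node $\nu$.
By the symmetry $(g,u)\leftrightarrow(h,v)$ we may assume $g_0-h_0=g_1-h_1\ge0$.
Since $h_0+h_1\ge1$, there is a label $a$ with $h_a>0$, and then also $g_a>0$.

Replace the variables of $\nu$ by $g_a=h_a=f_\nu$ and four zeros.
This may change the values $f$ on the next lower level.
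Since \eqref{eq:node} is homogeneous in $f$ and the six variables, we can restore it there by multiplying the variables of each node by a positive number.
Continue in this way down to level $0$, and finally adjust $\sigma$.
We obtain a feasible solution whose support is contained in that of $x$.
As $x$ is a BFS, the two solutions coincide, which proves the first statement.

The positive elements of $x$ are thus $\sigma=1$ and the numbers $f_\nu\ge1$.
Their maximum $\bar f$ satisfies $F_{i,a}\le4\bar f$, and hence $\bar f\le1+4\varepsilon\bar f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take a policy $\alpha$ and a node $\nu$ on level $i$ in position $t$.
Write $a=\alpha(\nu)$ and $\bar a=1-a$.
Then \eqref{eq:node} is equivalent to
\begin{equation}\label{eq:dict}
g_a=f_\nu+W^{-t}u-g_{\bar a},\qquad h_a=f_\nu+W^{-t}v-h_{\bar a},\qquad W^{-t}(u-v)=2(g_{\bar a}-h_{\bar a}).
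\end{equation}
A regular basis consists of $\sigma$ and, for each node, $g_a$, $h_a$ and one of the other four variables.
The node is closed if this third variable is $u$ or $v$, and open if it is $g_{\bar a}$ or $h_{\bar a}$.
Solving \eqref{eq:dict} from level $k$ downward shows that this is a feasible basis.
Its zero basic variables are exactly the third variables, and its BFS depends only on $\alpha$.
We verify (A) and (B).

\medskip
\emph{Reduced costs.}
A change at $\nu$ does not affect the other nodes on levels $i,\dots,k$.
For $i\ge1$ and either label $a'$, a unit increase of $g_{a'}+h_{a'}$ increases $f_{(i-1,a')}$ by $\theta_{i,a'}$.
By \eqref{eq:dict}, the two positive variables of $(i-1,a')$ each grow by this amount, while its third variable stays zero.
Following the policy down to level $0$, we find that the objective grows by
\[
\pi_{i,a'}=2^i\mu^{i+1}4^{L_{i,a'}} .
\]
The formula also holds for $i=0$.
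This number is $2^i$ times a product of $i+1$ of the coefficients $\theta$, so it lies in $[\mu^{k+1},1/8]$.

Put $P=\pi_{i,a}$ and $Q=\pi_{i,\bar a}$.
By symmetry we may assume that the third variable of $\nu$ is $u$ or $h_{\bar a}$.
From \eqref{eq:dict} we obtain the following directions $d$, each a positive multiple of a basic direction.
\[
\begin{array}{cc|rrrrrr|cl}
\text{third}&\text{entering}&g_a&h_a&g_{\bar a}&h_{\bar a}&W^{-t}u&W^{-t}v&c^\top d&\text{step}\\
\hline
u&h_{\bar a}&-2&-1&0&1&-2&0&Q-3P&\text{opening}\\
u&g_{\bar a}&1&0&1&0&2&0&P+Q&\\
u&v&1&1&0&0&1&1&2P&\\
\hline
h_{\bar a}&g_{\bar a}&-1&-1&1&1&0&0&2(Q-P)&\text{switching}\\
h_{\bar a}&u&2&1&0&-1&2&0&3P-Q&\text{closing}\\
h_{\bar a}&v&0&1&0&1&0&2&P+Q&
\end{array}
\]
The three unnamed directions are unbounded feasible rays, and they have positive cost.
For a balanced policy, $P\ge4Q$ if $\nu$ is improvable, and $Q\ge4P$ otherwise.
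Hence the directions with $c^\top d<0$ are precisely those of the offered steps, and for each of them
\begin{equation}\label{eq:gain}
\mu^{k+1}\le P\le-c^\top d<1 .
\end{equation}

\medskip
\emph{The ratio test.}
In an opening or closing step, the only zero basic variable that decreases is the third variable of $\nu$.
It must leave, and the state of $\nu$ changes as required.
In a switching step no zero variable decreases, and a move of length $f_\nu$ along $d$ reaches the BFS of the switched policy.
There $g_a$ and $h_a$ vanish, while all other previously positive variables are still at least $1$.
So exactly $g_a$ and $h_a$ are tied.
Whichever leaves, the other becomes the third variable, and $\nu$ is switched and open.
This proves (A) for every leaving rule.

\medskip
\emph{Steepness.}
In each of the three steps, the absolute changes of the variables $g,h$ of $\nu$ sum to $4$.
From one level to the next lower one, this sum is multiplied by at most $2\varepsilon\le1/4$.
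The total over all levels is therefore less than $6$.
In an opening or closing step, $u$ and $\sigma$ each change by $2W^t$ in addition.
Thus $\|d\|_p\le10W^t$ for all three steps, and $\|d\|_p\ge2W^t$ for opening and closing.

By \eqref{eq:gain}, a step offered in position $t$ has steepness at least $\mu^{k+1}/(10W^t)=W^{-t-1}$.
An opening or closing step in a larger position has steepness less than $W^{-t-1}/2$.
This proves (B).

\medskip
By Lemmas~\ref{lem:counter} and~\ref{lem:gates}, at least $2^k$ switching steps occur, and each of them is nondegenerate.
The bound on $\gamma/\delta$ is given by Lemma~\ref{lem:bfs}.
\end{proof}

The margin in (B) can be made as large as we wish by increasing $W$, and the estimates for $\gamma/\delta$ and $\beta$ remain valid.
So the theorem extends to every rule that attains at least a prescribed positive fraction of the largest steepness.
In particular, it extends to the steepest edge rule for any given norm on $\mathbb{R}^n$.

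\subsection{A lower bound for 0/1 polytopes}\label{sec:01}
The previous construction uses unbounded rays and very small coefficients.
For the two classical leaving rules, neither is needed.

\begin{theorem}\label{thm:01}
For every $k\ge1$, there is an LP \eqref{primal} with $m=27k+11$ and $n=79k+34$ that has the following properties.
\begin{itemize}
\item[{\rm(a)}] The entries of $A$ lie in $\{0,\pm1\}$, and each column has between one and eight nonzeros. The vector $b$ is a unit vector, and the costs are integers between $0$ and $2^{k+1}$.
\item[{\rm(b)}] The feasible region is a polytope with all vertices in $\{0,1\}^n$. It contains a strictly positive point, and the $n$ inequalities $x_j\ge0$ define $n$ different facets.
\item[{\rm(c)}] There is a feasible basis from which the steepest edge rule, with either the lexicographic or the least index leaving rule, generates BFSs with the objective values $2^k,2^k-1,\dots,1,0$.
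\end{itemize}
In particular, $\gamma=\delta=1$ and $\beta\ge1/\sqrt8$.
\end{theorem}

The LP is a shortest path problem with side equations.
Call the arcs of Section~\ref{sec:tech} \emph{ordinary}, and let $x_e$ be the flow on an ordinary arc $e$.
Add two \emph{spare} arcs, from the source to $(k-1,0)$ and to $(k-1,1)$.
Put $T=3k+1$, and add parallel \emph{bypass} arcs from the source to the sink, with flows
\[
u_e\ \ (e\text{ ordinary}),\qquad w_\tau\ \ (0\le\tau\le T),\qquad w_{\tau,l}\ \ (1\le\tau\le T,\ 1\le l\le6).
\]
Each of the $2k+1$ nodes has a conservation equation: outflow minus inflow is $1$ at the source and $0$ elsewhere.

For $0\le t\le2k$, let $U_{k+1+t}$ be the sum of $u_e$ over the two ordinary arcs leaving the node in position $t$.
Put $U_\tau=0$ for $\tau\le k$, and $w_{T+1,l}=0$.
The side equations, each with two new variables $y$ and $y'$, are
\begin{align}
x_e+u_e-y_e-y'_e&=0&&(e\text{ ordinary}),\label{eq:gate}\\
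w_\tau+\sum_{l=1}^6w_{\tau+1,l}+U_\tau-y_\tau-y'_\tau&=0&&(0\le\tau\le T),\label{eq:sum}\\
w_{\tau,l}+w_\tau-y_{\tau,l}-y'_{\tau,l}&=0&&(1\le\tau\le T,\ 1\le l\le6).\label{eq:copy}
\end{align}
All variables are nonnegative.
The cost of $x_e$ is the length of $e$.
The bypass flows and the variables $y_e$ have cost $0$.
All remaining variables have cost $2^{k+1}$, and we call them \emph{expensive}.

Equations \eqref{eq:gate} provide the gates.
Equations \eqref{eq:sum} and \eqref{eq:copy} magnify any change of $u_e$ along a basic direction, although all their variables are zero throughout the run.

\begin{proof}[Proof of Theorem~\ref{thm:01}]
There are $29k+14$ arcs and $25k+10$ side equations, which gives the values of $m$ and $n$.
The densest columns belong to $w_\tau$, $\tau\ge1$, and have eight nonzeros. So (a) holds.

\medskip
\emph{The feasible region.}
Each side equation says that $y+y'$ is the total flow on a certain set of arcs, and no path from the source to the sink contains two arcs of this set.
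The flow of a feasible solution is a convex combination of such paths.
For each path, divide the value $y+y'\in\{0,1\}$ of each side equation in the same proportion as in the given solution.
This writes the given solution as a convex combination of feasible points with 0/1 flows.
Each of these is in turn a convex combination of feasible 0/1 points.

Every node has at least two outgoing arcs, and every node except the source has at least two incoming arcs.
Hence, after any one arc is deleted, each remaining arc still lies on a path from the source to the sink.
Also, every side equation involves at least two arcs.
It follows that there is a strictly positive feasible solution and, for each variable, a feasible solution in which only that variable is zero.
This proves (b).

\medskip
\emph{Regular bases.}
Given a configuration, denote the selected ordinary arc of a node by $e'$ and the unselected one by $e$.
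The regular basis consists of all $w_\tau$ and $w_{\tau,l}$ and, for each node, $x_{e'}$, $y_{e'}$ and a third variable.
The third variable is $u_e$ if the node is closed and $x_e$ if it is open.
These $m$ variables can be computed one at a time from the nonbasic variables and the right-hand side:
\begin{enumerate}
\item the third variables, from \eqref{eq:gate} for the unselected arcs;
\item $w_T$, the $w_{T,l}$, $w_{T-1}$, the $w_{T-1,l}$, and so on down to $w_0$, from \eqref{eq:sum} and \eqref{eq:copy};
\item the $x_{e'}$, from the conservation equations, going from level $k$ to level $0$;
\item the $y_{e'}$, from \eqref{eq:gate} for the selected arcs.
\end{enumerate}
So they form a basis.
Its basic solution sends one unit from the source along the policy, and is feasible.

\medskip
\emph{Reduced costs.}
Let the policy be balanced, and let $L<2^{k+1}$ be the length of its path from the source.
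For the unselected arc $e$ of a node $\nu$ on level $i$, put $\hat c_e=L_{i,1-\alpha(\nu)}-L_{i,\alpha(\nu)}$.
Then $|\hat c_e|=2^{k-i}$, and $\hat c_e<0$ exactly when $\nu$ is improvable.
Adding the equations \eqref{eq:sum} shows that the total bypass flow is $\sum_\tau(y_\tau+y'_\tau)$.
Eliminating the flows on the selected arcs therefore turns the objective into
\[
L+\sum_{e\text{ unselected}}\hat c_ex_e+(\text{terms in the expensive variables}).
\]
Here the spare flows and $y_\tau,y'_\tau$ have coefficients at least $2^{k+1}-L>0$.
The other expensive variables have coefficient $2^{k+1}$.

For each open node we substitute $x_e=y_e+y'_e-u_e$, which leaves the coefficient of $y'_e$ positive.
The variables with negative reduced cost are then exactly the entering variables of the offered steps in the following list.
\begin{center}
\begin{tabular}{lcc}
\hline
step & entering variable & required leaving variable\\
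\hline
opening & $x_e$ & $u_e$\\
switching & $y_e$ & $y_{e'}$\\
closing & $u_e$ & $x_e$\\
\hline
\end{tabular}
\end{center}
In each case the reduced cost is $-2^{k-i}$, and the exchange gives the regular basis of the new configuration.
To prove (A), it remains to check that the required variable does leave.

\medskip
\emph{The lexicographic rule.}
Number the rows as follows.
First come the equations used in item 2, in the reverse of the order in which they are solved.
Next come the conservation equations, and last come the equations \eqref{eq:gate}.
We claim that, for small $\eta>0$, all basic variables of every regular basis are positive in the perturbed problem.

A variable in item 1 equals the perturbation of its row.
A variable in item 2 equals the perturbation of its row plus terms of higher order in $\eta$.
In item 3, the selected flow at the source is $1+O(\eta)$.
At any other node, the selected flow is the perturbation of its conservation equation, plus a nonnegative inflow, minus at most a perturbation of \eqref{eq:gate}.
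Thus every selected flow is positive and exceeds all perturbations of \eqref{eq:gate}.
This also settles item 4, and the claim follows.

So each exchange in the list joins two nondegenerate feasible bases of the perturbed problem.
It is therefore the exchange made by the lexicographic rule.

\medskip
\emph{The least index rule.}
Number the variables $u_e$ first.
Then, for $i=k,k-1,\dots,0$, number the $y_e$ and afterwards the $x_e$ of the ordinary arcs leaving level $i$.
All other variables come last.

A step at a node changes ordinary flows only at that node and on lower levels.
In an opening or closing step, the required variable is zero and has the least index among the decreasing variables, so it leaves.
In a switching step, $y_{e'}$ has the least index among the decreasing variables, and all of them decrease at rate $1$.
If $y_{e'}=0$, it attains the minimum ratio.
If $y_{e'}=1$, the unit flow passes through the node and continues along the policy.
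Then all decreasing variables equal $1$, and $y_{e'}$ again attains the minimum.

\medskip
\emph{Steepness.}
Consider a step at the node in position $t$, and put $\tau=k+1+t$.
The flow changes by $\pm1$ on at most $2(k+1)$ ordinary arcs.
Each of these changes is accompanied by a unit change of one more variable in \eqref{eq:gate}.
Together they contribute at most $4(k+1)\le0.6\cdot6^{\tau}$ to the $1$-norm of the basic direction $d$.
A switching step changes nothing else.

In an opening or closing step, $U_\tau$ changes by $\pm1$.
By \eqref{eq:sum} and \eqref{eq:copy}, the variables $w_s$ and $w_{s,l}$ then change by $6^{\tau-s}$ in absolute value for $s\le\tau$, and do not change for $s>\tau$.
These changes add up to
\[
\sum_{s=0}^{\tau}6^{\tau-s}+6\sum_{s=1}^{\tau}6^{\tau-s}<2.4\cdot6^\tau .
\]
Hence $\|d\|_p<3\cdot6^\tau$ for all three steps, and $\|d\|_p\ge6^\tau$ for opening and closing.

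Let $G=2^{k-i}$, where $i$ is the level of the node.
Its step has steepness greater than $G/(3\cdot6^\tau)$.
For $j\ge1$, an opening or closing step in position $t+j$ has steepness at most $2^jG/6^{\tau+j}\le G/(3\cdot6^\tau)$.
This proves (B).

\medskip
By Lemmas~\ref{lem:counter} and~\ref{lem:gates}, the source is switched $2^k$ times.
Each of these pivots reroutes the whole unit of flow and lowers the objective by $|D_k|=1$.
The initial objective value is $2^k$ and the optimal value is $0$, so (c) follows.
\end{proof}

Combining the two theorems with \eqref{eq:known} gives the following separation.

\begin{corollary}
On the LPs of Theorems~\ref{thm:all} and~\ref{thm:01}, with the initial bases and leaving rules stated there, the steepest edge rule generates $2^{\Omega(n)}$ different BFSs.
Dantzig's rule and the largest distance rule generate $O(n^2\log n)$ different BFSs on the same LPs, from any feasible basis and with any leaving rule.
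\end{corollary}

\subsection{An upper bound using the degree of degeneracy}
Finally, we show that an example like that of Theorem~\ref{thm:01} needs many zero basic variables.
The reason is that every basic direction, feasible or not, is parallel to a face of dimension at most $r+1$.

\begin{lemma}\label{lem:short}
Suppose that the feasible region of \eqref{primal} is a polytope with integral vertices and contains a strictly positive point.
Then, for every feasible basis and every $j\in N$,
\[
\|d^j\|_p\le\Gamma:=(m+1)^{1/p}\bigl(\gamma\sqrt{r+1}\bigr)^{r+1}.
\]
\end{lemma}
\begin{proof}
Let $x$ be the BFS, let $Z=\{i\in B\mid x_i=0\}$, and let $\hat x$ be a strictly positive feasible point.
Then $\hat x_Z=\sum_{l\in N}\hat x_ld^l_Z$.
Apply Carath\'eodory's theorem for cones to the terms with $l\ne j$.
We obtain a set $J\subseteq N$ with $j\in J$ and $q:=|J|\le r+1$, and numbers $\lambda_l>0$, such that $d=\sum_{l\in J}\lambda_ld^l$ satisfies $d_Z=\hat x_Z$.
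A small move from $x$ along $d$ gives a feasible point with support $B\cup J$.
Hence the face on which the variables in $N\setminus J$ vanish has dimension $q$, and its linear space is spanned by the $d^l$, $l\in J$.

This face is a polytope, so it has vertices $x^1,\dots,x^q$ for which the vectors $x^s-x$ are linearly independent.
Let $X$ be the matrix with these vectors as columns, and let $X_J$ consist of its rows in $J$.
Then $X=(d^l)_{l\in J}\,X_J$, so $X_J$ is nonsingular and $d^j$ is a column of $XX_J^{-1}$.
By Cramer's rule, each element of $d^j$ is a determinant of $q$ rows of $X$ divided by $\det X_J$.
The entries of $X$ are integers of absolute value at most $\gamma$.
Thus $|\det X_J|\ge1$, and Hadamard's inequality bounds the numerator by $(\gamma\sqrt q)^q$.
The lemma follows, since $\gamma\ge1$ and $d^j$ has at most $m+1$ nonzero elements.
\end{proof}

\begin{theorem}\label{thm:upper}
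Suppose that the feasible region of \eqref{primal} is a polytope with integral vertices and contains a strictly positive point, and let $\Gamma$ be as in Lemma~\ref{lem:short}.
Under every leaving rule, the steepest edge rule generates at most
\[
(n-m)\left(\left\lfloor\frac{m\gamma\,\Gamma}{\delta}\log\frac{m\gamma}{\delta}\right\rfloor+1\right)
\]
different BFSs besides the initial one.
\end{theorem}
\begin{proof}
Given Lemma~\ref{lem:short}, the argument is that of Kitahara and Mizuno \cite{km2013}.
Let $x^*$ be an optimal BFS, let $G=c^\top x-c^\top x^*>0$ be the current gap, and put $\Delta=\max_{j\in N}(-\bar c_j)$.
Then $G=-\sum_{j\in N}\bar c_jx^*_j\le m\gamma\Delta$.
Since $1\le\|d^j\|_p\le\Gamma$ for all $j\in N$, the entering variable has reduced cost at most $-\Delta/\Gamma$.
In a nondegenerate pivot it rises to at least $\delta$.
The gap is then multiplied by at most $1-\delta/(m\gamma\Gamma)$.

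Fix the slack vector $s^*$ of an optimal basic solution of the dual problem.
It has at most $n-m$ positive elements, and the gap of any feasible $x$ equals $x^\top s^*$.
So some $j$ with $x_j>0$ has $s^*_j\ge G/(m\gamma)$.
After more than $(m\gamma\Gamma/\delta)\log(m\gamma/\delta)$ further nondegenerate pivots, the gap is less than $G\delta/(m\gamma)$.
From then on $x_j<\delta$, that is, $x_j=0$.
This can happen for at most $n-m$ indices.
\end{proof}

For $r=0$ and $p=2$, the bound has at most the order of \eqref{eq:tano}.
For 0/1 polytopes containing a strictly positive point, it is $2^{O(r\log(r+1))}$ times a polynomial in $n$.
It is therefore polynomial when $r=O(\log n/\log\log n)$.
The LP of Theorem~\ref{thm:01} satisfies the hypotheses and has $r\le27k+11$, so the exponent is optimal up to the logarithmic factor.

\section{Conclusion}
We have shown that the Kitahara--Mizuno framework, which covers Dantzig's rule and the largest distance rule on degenerate LPs, does not extend to the steepest edge rule.
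The steepness of a direction whose pivot is degenerate can be exponentially smaller than that of the edge it makes available.
Gates exploit this repeatedly, both under arbitrary leaving rules and, for the two classical leaving rules, on 0/1 polytopes.

Our results leave one combination open.
The example that defeats every leaving rule has an unbounded feasible region, and the bounded example is proved for particular leaving rules.
We do not know whether, on polytopes, some leaving rule makes the number of BFSs generated by the steepest edge rule polynomial in $n$ and $\gamma/\delta$.

\begin{thebibliography}{99}
\bibitem{kitahara2025}
T. Kitahara, Bounds for the number of basic feasible solutions generated by the simplex method with the largest distance rule, arXiv:2507.04672 (2025).
\end{thebibliography}

\end{document}
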